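# Non-Hermitian Rosenzweig–Porter ensemble: Limit laws for the biorthogonal inverse participation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size and distribution of the inverse participation ratio $\mathrm{IPR}_q$ built from biorthonormal left and right eigenvectors of the non-Hermitian Rosenzweig–Porter ensemble. We take a Gaussian potential, Ginibre hopping, a uniformly chosen eigenstate, and parameters off the phase boundaries. For states of fractal dimension $D>0$ and for $q>1/2$, we prove that $\mathrm{IPR}_q$ is of order $N^{D(1-q/2)}$ rather than $N^{D(1-q)}$. In particular, $\mathrm{IPR}_2$ does not decay. It has an explicit parameter-free limit law in each phase, and its mean tends to $1/2$, $2/3$ and $1$ in the ergodic, fractal and localized phases. For a real potential and elliptic hopping with parameter $|\tau|<1$, the first two means become $(1-|\tau|^2)/2$ and $2(1-\mathrm{Re}\,\tau)/3$. The main tool is an exact finite-size formula for the joint law of an eigenvalue and both of its eigenvectors, valid for a complex Ginibre matrix plus any fixed matrix.

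## I. Introduction

Non-Hermitian Hamiltonians describe systems with gain, loss or non-reciprocal hopping, and their localization properties can differ sharply from Hermitian ones [1]. Each of their eigenvalues has a left and a right eigenvector. The residues of the Green's function and the response of a level to a local perturbation involve the product of the two.

The Rosenzweig–Porter (RP) ensemble [2] is a tractable setting for localization. Its Hermitian version has ergodic, fractal and localized phases [3]. Its fractal eigenvectors are now understood rigorously [4–7], including their participation ratios [6].

De Tomasi and Khaymovich [8] introduced a non-Hermitian version. They argued that the fractal phase survives for a real potential and gives way to localization for a generic complex one. Their probe is an inverse participation ratio built from products of left and right eigenvector components. Later work on this model concerns one eigenvector at a time. Cipolloni, Erdős and Henheik [7] indicate how their resolvent method applies to its localization properties. Fyodorov [9] found the exact density of an eigenvalue and its right eigenvector, and analyzed it at the ergodic threshold. He also wrote a counting identity for the left–right pair and left its analysis for future work.

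The coupling between the two eigenvectors is well understood for ergodic matrices. In the Ginibre ensemble the self-overlap, or Petermann factor, is of order $N$ [10]. It has an inverse-gamma limit law [11,12], which is universal for i.i.d. entries [13]. As a result, biorthogonal expectation values fluctuate strongly [14]. The mean self-overlap has been studied for more general ensembles [15,16], and overlaps have been examined across a localization transition in power-law banded matrices [17]. To our knowledge, the joint law of the two eigenvectors has not been determined in a non-ergodic extended phase.

Here we ask what the probe of Ref. [8] measures under the biorthonormalization $\langle L_n|R_m\rangle=\delta_{nm}$ adopted in the analytical part of that work. Table I gives the answer. The self-overlap is of the order of the number of occupied sites, so the fractal dimension cancels from $\mathrm{IPR}_2$. What remains is a random variable of order one, whose law identifies the phase. When the two eigenvectors are instead normalized separately, we recover the exponents reported in Ref. [8], in the ranges of $q$ given in the table.

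**Table I.** Results for Ginibre hopping of variance $\lambda N^{-\gamma}$ and Gaussian potential $\epsilon_j+i\nu_jN^{-c}$, with $\gamma_*=\min(2,1+c)$. The variable $G$ has density $se^{-s}$ on $s>0$ and is independent of $Y$.

| Phase | $D$ | Order of $\mathrm{IPR}_q$ | Limit of $\mathrm{IPR}_2$ | Limit of its mean |
|---|---|---|---|---|
| Ergodic, $\gamma<1$ | $1$ | $N^{1-q/2}$, $q>\frac12$ | $(1-\lvert Y\rvert^2)/G$, $Y$ uniform in the unit disc | $1/2$ |
| Fractal, $1<\gamma<\gamma_*$ | $2-\gamma$ | $N^{D(1-q/2)}$, $q>\frac12$ | $(1-Y^2)/G$, $Y$ uniform in $[-1,1]$ | $2/3$ |
| Localized, $\gamma>\gamma_*$ | $0$ | $1$, $q\ge1$ | $1$ | $1$ |

Section II defines the model and collects standard identities. Section III A derives the joint law, proves the results of Table I, and treats correlated hopping. It ends with a sum rule that explains the special role of $q=2$. Section III B checks the exact formulas in solvable cases, and Sec. IV concludes.

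## II. Model and Methods

We consider the $N\times N$ matrices

$$H=\mathrm{diag}(\zeta_1,\dots,\zeta_N)+\sigma M,\qquad \zeta_j=\epsilon_j+i\nu_jN^{-c},\qquad \sigma^2=\lambda N^{-\gamma}. \tag{1}$$

The $\epsilon_j$ and $\nu_j$ are independent standard real Gaussians, with density $\rho$. The parameters $\lambda>0$, $\gamma\ge0$ and $c\in[0,\infty]$ are fixed, and $c=\infty$ means a real potential. The hopping $M$ is an independent centered Gaussian matrix with

$$\mathbb E M_{ij}\overline{M_{kl}}=\delta_{ik}\delta_{jl},\qquad \mathbb E M_{ij}M_{kl}=\tau\,\delta_{il}\delta_{jk},\qquad |\tau|<1. \tag{2}$$

Unless stated otherwise $\tau=0$, so that $M$ is a complex Ginibre matrix. Almost surely, the eigenvalues $Z_n$ are simple. The letter $C$ denotes constants independent of $N$.

### A. Participation ratios

Our probe is

$$\mathrm{IPR}_q=\sum_j\big|\langle j|R_n\rangle\langle L_n|j\rangle\big|^q=\sum_j\Big|\frac{\partial Z_n}{\partial\zeta_j}\Big|^q,\qquad \langle L_n|R_n\rangle=1. \tag{3}$$

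Let $u_n$ and $v_n$ be the left and right eigenvectors of unit length. Then

$$\mathrm{IPR}_q=O_n^{q/2}I_q,\qquad O_n=|u_n^*v_n|^{-2},\qquad I_q=\sum_j|u_n(j)v_n(j)|^q. \tag{4}$$

Here $O_n$ is the self-overlap and $I_q$ is the separately normalized ratio. Whenever $n$ is not summed over, it is chosen uniformly from $\{1,\dots,N\}$. We write $\Rightarrow$ for convergence in distribution.

### B. Determinantal identities

Let $P_v=1-vv^*$. Let $dv$ be the invariant measure on unit vectors modulo phase, with total mass $\pi^{N-1}/(N-1)!$. In the chart $v\propto(1,x)$ it equals $(1+\|x\|^2)^{-N}dx$. All test functions below are nonnegative, measurable and independent of the phases of eigenvectors.

*Partial Schur decomposition* [12,18]. With Lebesgue measure on complex matrices,

$$\int dH\sum_n\Phi(H,Z_n,v_n)=\int d^2z\,dv\,d\alpha\,dH'\,|\det H'|^2\,\Phi(H,z,v),\qquad H-z=\begin{pmatrix}0&\alpha^*\\0&H'\end{pmatrix}. \tag{5}$$

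The blocks refer to $\mathbb Cv\oplus v^\perp$.

*Duality* [19]. Let $B'$ be a square matrix, $M'$ a Ginibre matrix of the same size, and $\Delta(r)=\det(r+B'^*B')$. Then $\mathbb E|\det(B'+M')|^{2k}=\mathbb E\prod_{a=1}^k\Delta(r_a)$, where the $r_a$ are the squared singular values of a $k\times k$ Ginibre matrix. We need $k=1,2$:

$$\begin{aligned}\mathbb E|\det(B'+M')|^2&=\int_0^\infty e^{-r}\Delta(r)\,dr,\\ \mathbb E|\det(B'+M')|^4&=\frac12\int_0^\infty\!\!\int_0^\infty(r_1-r_2)^2e^{-r_1-r_2}\Delta(r_1)\Delta(r_2)\,dr_1dr_2.\end{aligned} \tag{6}$$

*Complementary minors.* For an $N\times N$ matrix $B$ and $\eta=\sqrt r>0$, put

$$\mathcal H=\begin{pmatrix}\eta&B\\-B^*&\eta\end{pmatrix},\qquad \mathcal H^{-1}=\begin{pmatrix}\eta(r+BB^*)^{-1}&-B(r+B^*B)^{-1}\\(r+B^*B)^{-1}B^*&\eta(r+B^*B)^{-1}\end{pmatrix}. \tag{7}$$

Let $\mathcal U,\mathcal V$ be two families of $k$ linearly independent vectors, and let $B':\mathcal V^\perp\to\mathcal U^\perp$ be the compression of $B$. Jacobi's identity for the minors of $\mathcal H$ gives

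$$\mathrm{Gram}(\mathcal U)\,\mathrm{Gram}(\mathcal V)\det(r+B'^*B')=\det(r+B^*B)\,K_{\mathcal U,\mathcal V}(r). \tag{8}$$

Here $\mathrm{Gram}$ is the Gram determinant. The factor $K_{\mathcal U,\mathcal V}$ is the $2k\times2k$ determinant of the matrix elements of $\mathcal H^{-1}$ between the vectors $(u,0)$, $u\in\mathcal U$, and $(0,v)$, $v\in\mathcal V$. For $k=1$,

$$\begin{gathered}K_{u,v}(r)=r\,\tilde S_u(r)S_v(r)+|T_{u,v}(r)|^2,\\ S_v=v^*(r+B^*B)^{-1}v,\qquad \tilde S_u=u^*(r+BB^*)^{-1}u,\qquad T_{u,v}=u^*B(r+B^*B)^{-1}v.\end{gathered} \tag{9}$$

## III. Results

### A. Analytical Results

#### 1. Hermitian RP model

For comparison, take a real potential and GUE hopping. Then $u_n=v_n$, so $O_n=1$ and $\mathrm{IPR}_q=I_q$. For $1<\gamma<2$, a state at energy $x$ has a Lorentzian profile of width $\Gamma=\pi\rho(x)N\sigma^2$. It occupies of order $\kappa=\Gamma^2/\sigma^2$ sites, and $I_q$ is of order $\kappa^{1-q}$ for $q>1/2$ [3,6]. The same two scales appear below, but we do not use these results.

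#### 2. Joint law of left and right eigenvectors

Fix any complex matrix $A$ and put $B=A-z$. Let $g,h$ be independent vectors of i.i.d. standard complex Gaussians. Define

$$v=(r_1+B^*B)^{-1/2}g,\qquad u=(r_2+BB^*)^{-1/2}h, \tag{10}$$

where $r_1,r_2>0$ are fixed by $\|v\|=\|u\|=1$. By monotonicity, each is unique when it exists. An integrand is set to zero whenever an $r_a$ that it requires does not exist.

**Theorem 1.** *Let $H=A+M$, with $M$ a complex Ginibre matrix. For every $N$,*

$$\mathbb E\sum_nF(Z_n,u_n,v_n)=\frac1\pi\int\mathbb E\big[W\,F(z,u,v)\big]\,d^2z, \tag{11}$$

*where*

$$W=\frac12(r_1-r_2)^2\,|u^*v|^2\,e^{|u^*Bv|^2}\,\frac{K_{u,v}(r_1)K_{u,v}(r_2)}{S_v(r_1)\tilde S_u(r_2)}. \tag{12}$$

*Moreover, if $w$ is a fixed unit vector or the right eigenvector itself, then*

$$\mathbb E\sum_nF(Z_n,v_n)\,O_n|u_n^*w|^2=\frac1\pi\int\mathbb E\Big[\frac{K_{w,v}(r_1)}{S_v(r_1)}F(z,v)\Big]\,d^2z. \tag{13}$$

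For $w=v$, Eq. (13) is a rewriting of the one-eigenvector density studied in Ref. [9].

*Proof.* Work in an eigenbasis of $B^*B$, with eigenvalues $a_j$, and write $|g_j|^2=(r+a_j)p_j$ with $\sum_jp_j=1$. The map from $(r,p_1,\dots,p_{N-1})$ to $(|g_j|^2)_j$ has Jacobian $\det(r+B^*B)S_v(r)$. The measure $dv$ is $\pi^{N-1}dp_1\cdots dp_{N-1}$ times the uniform law of the phases. Hence

$$\pi^{1-N}\int dv\int_0^\infty dr\,e^{-r-\|Bv\|^2}\det(r+B^*B)\,\phi(r,v)=\mathbb E\,\frac{\phi(r_1,v)}{S_v(r_1)}. \tag{14}$$

The same identity holds for $u$, with $B$ and $B^*$ exchanged.

In Eq. (5), the left eigenvector is $u\propto(1,x)$ with $\alpha=-H'^*x$. Its self-overlap is $O=1+\|x\|^2$. Thus

$$d\alpha=|\det H'|^2dx=|\det H'|^2O^Ndu.$$

Let $\Xi:v^\perp\to u^\perp$ be the restriction of $H-z$. For any unit vector $w$, the map $P_w:u^\perp\to w^\perp$ has determinant of modulus $|u^*w|$. Since $H'=P_v\Xi$, we have $|\det H'|^2=|\det\Xi|^2/O$ and $dH'=O^{1-N}d\Xi$. Altogether,

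$$|\det H'|^2\,d\alpha\,dH'=|u^*v|^2\,|\det\Xi|^4\,du\,d\Xi.$$

Let $B':v^\perp\to u^\perp$ be the compression of $B$. The Hilbert–Schmidt norm splits as

$$\|H-A\|^2=\|\Xi-B'\|^2+\|Bv\|^2+\|B^*u\|^2-|u^*Bv|^2.$$

Integrating the density $\pi^{-N^2}e^{-\|H-A\|^2}$ over $\Xi$, we find that $(z,u,v)$ has intensity

$$\pi^{1-2N}|u^*v|^2\,e^{-\|Bv\|^2-\|B^*u\|^2+|u^*Bv|^2}\;\mathbb E|\det(B'+M')|^4.$$

Now insert Eqs. (6) and (8). They produce the factors $\det(r_1+B^*B)$ and $\det(r_2+BB^*)$, which are exactly those needed to apply Eq. (14) to $(r_1,v)$ and to $(r_2,u)$. This proves Eq. (11).

For Eq. (13), note that $|\det H'|^2O|u^*w|^2=|\det(P_w\Xi)|^2$. By Eq. (5), the weighted intensity of $(z,v)$ is therefore

$$\pi^{-N}e^{-\|Bv\|^2}\,\mathbb E|\det(B'+M')|^2,$$

where now $B':v^\perp\to w^\perp$. Equations (6), (8) and (14) finish the proof. ∎

The weight $W$ is nonnegative and its total mass is known. Consequently, pointwise limits and Fatou's lemma will suffice to find the limit laws.

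#### 3. Non-Hermitian RP model

Let $\gamma_*=\min(2,1+c)$ and $\mu_q=\mathbb E|g_1|^q=\int_0^\infty s^{q/2}e^{-s}ds$. We define $\kappa$, $\Lambda_q$ and $Y$ in the two extended phases as follows.

1. For $\gamma<1$, put $\kappa=N$ and $\Lambda_q=1$, and let $Y$ be uniform in the unit disc.
2. For $1<\gamma<\gamma_*$, let $Y$ be uniform in $[-1,1]$, and put
$$\kappa=\lambda\pi^2\rho(\mathrm{Re}\,Z_n)^2N^{2-\gamma},\qquad \Lambda_q=\frac1\pi\int_{\mathbb R}\frac{d\xi}{(1+\xi^2)^q}.$$
In particular, $\Lambda_2=1/2$.

In both cases let $\Theta=(1-|Y|^2)/G$, where $G$ is independent of $Y$ and has density $se^{-s}$.

**Theorem 2.** *Consider the ensemble (1) with $\tau=0$, and let $N\to\infty$.*

*(a) If $\gamma<1$ or $1<\gamma<\gamma_*$, then for every fixed $q>1/2$,*

$$\kappa^{q-1}I_q\to\mu_q^2\Lambda_q\ \text{ in probability},\qquad \frac{O_n}{\kappa}\Rightarrow\frac{\Theta}{\Lambda_2}. \tag{15}$$

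*Consequently,*

$$\kappa^{q/2-1}\,\mathrm{IPR}_q\Rightarrow\mu_q^2\Lambda_q\Big(\frac{\Theta}{\Lambda_2}\Big)^{q/2},\qquad \mathrm{IPR}_2\Rightarrow\Theta. \tag{16}$$

*In the fractal phase $\mathrm{Re}\,Z_n$ is asymptotically standard Gaussian, so $\kappa$ is of order $N^{2-\gamma}$ in probability.*

*(b) If $\gamma>\gamma_*$, then $O_n$, $I_q$ and $\mathrm{IPR}_q$ tend to $1$ in probability for every fixed $q\ge1$.*

*(c) The mean $\mathbb E\,\mathrm{IPR}_2$ tends to $1/2$ for $\gamma<1$, to $2/3$ for $1<\gamma<\gamma_*$, and to $1$ for $\gamma>\gamma_*$.*

Reading Eq. (16) through the usual relation $\mathrm{IPR}_q\sim N^{(1-q)D_q}$ gives, for $q\neq1$,

$$D_q=D\,\frac{q-2}{2(q-1)}.$$

This exponent vanishes at $q=2$ and is negative for $1<q<2$.

*Proof.* **Step 1: exact formulas.** Apply Theorem 1 to $H/\sigma$, conditionally on the potential. Then $B$ is diagonal, with entries $b_j=(\zeta_j-z)/\sigma$. Averages over a uniformly chosen eigenstate are expressed through

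$$\langle\!\langle X\rangle\!\rangle=\frac1{\pi N\sigma^2}\int\mathbb E[X]\,d^2z.$$

Write $a_j=|b_j|^2$, $r=r_1$, $S=S_v(r)$, $T=T_{v,v}(r)$, $p_j=|v_j|^2$ and $p_{\max}=\max_jp_j$. By Eq. (10),

$$p_j=\frac{|g_j|^2}{r+a_j}\le\min\Big(1,\frac{\sigma^2|g_j|^2}{|z-\zeta_j|^2}\Big). \tag{17}$$

Equation (13) with $w=v$ shows that $(Z_n,v_n)$ has the weight $W_1=rS+|T|^2/S$. We have $\sum_jp_ja_j/(r+a_j)=1-rS$, so Cauchy–Schwarz gives $|T|^2\le S(1-rS)$. Thus

$$rS\le W_1\le1,\qquad\langle\!\langle W_1\rangle\!\rangle=1. \tag{18}$$

Taking instead $w=e_j$ and $F=p_j$, and summing over $j$, we obtain

$$\mathbb E\,\mathrm{IPR}_2=\langle\!\langle J\rangle\!\rangle,\qquad J=rS+\frac1S\sum_j\frac{p_j^2a_j}{(r+a_j)^2}\le\min(1,\,rS+p_{\max}). \tag{19}$$

The bound $J\le1$ uses $p_j/(r+a_j)\le S$.

**Step 2: scaling in the extended phases.** We parametrize a region of the $z$ plane.

- For $\gamma<1$, put $\Gamma=\sigma\sqrt N$ and $z=\Gamma y$, with $|y|<1$.
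- For $1<\gamma<\gamma_*$, put $\Gamma=\pi\rho(x)N\sigma^2$ and $z=x+\Gamma y$, with $x$ real, $y$ purely imaginary and $|y|<1$.

In both cases $\kappa=\Gamma^2/\sigma^2\to\infty$, and on this region

$$\frac{d^2z}{\pi N\sigma^2}=\frac{d\mathsf P}{\Lambda_2}. \tag{20}$$

Here $\mathsf P$ is the probability measure under which $y$ is uniform and, in the second case, $x$ is an independent standard Gaussian.

Fix $x$ and $y$, and set $\beta_j=(\zeta_j-z)/\Gamma$, so that $b_j=\sqrt\kappa\,\beta_j$. Let $\phi$ be continuous, with $|\phi(\beta)|\le C(1+|\beta|)^{-1-\delta}$ for some $\delta>0$. Then

$$\frac N\kappa\,\mathbb E\phi(\beta_1)\to\int\phi\,d\mathfrak m:=\begin{cases}\phi(-y),&\gamma<1,\\[2pt] \dfrac1\pi\displaystyle\int_{\mathbb R}\phi(\xi-y)\,d\xi,&1<\gamma<\gamma_*.\end{cases} \tag{21}$$

The first case holds because $\Gamma\to\infty$. In the second, substitute $\epsilon_1=x+\Gamma\xi$ and use dominated convergence, together with $\Gamma\to0$ and $N^{-c}/\Gamma\to0$.

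Let $t_j=t(g_j,h_j)$ have all moments finite. Equation (21) has two consequences.

- *Law of large numbers.* The sum $\kappa^{-1}\sum_jt_j\phi(\beta_j)$ has variance $O(1/\kappa)$, so it tends in probability to $\mathbb Et_1\int\phi\,d\mathfrak m$.
- *Central limit theorem.* If $\mathbb Et_1=0$ and merely $|\phi|\le C(1+|\beta|)^{-1}$, then finitely many sums $\kappa^{-1/2}\sum_jt_j\phi(\beta_j)$ are jointly asymptotically Gaussian. Indeed, their covariances converge, and the fourth moments of their terms add up to $O(1/\kappa)$.

Put $\theta_0=1-|y|^2$ and $\ell(\beta)=(\theta_0+|\beta|^2)^{-1}$. Direct evaluation gives

$$\int\ell^q\,d\mathfrak m=\Lambda_q,\qquad\Lambda_1=1,\qquad\int\beta\ell^2\,d\mathfrak m=-y\Lambda_2,\qquad\int|\beta|^2\ell^2\,d\mathfrak m=1-\theta_0\Lambda_2. \tag{22}$$

Write $r_a=\kappa\theta_a$. The condition $\|v\|=1$ reads $\kappa^{-1}\sum_j|g_j|^2/(\theta_1+|\beta_j|^2)=1$. The limit of the left side is strictly decreasing in $\theta_1$ and equals $1$ at $\theta_0$. Hence $\theta_1$ exists with probability tending to one, and $\theta_1\to\theta_0$ in probability. The same holds for $\theta_2$.

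The ratios $(\theta_a+|\beta|^2)/(\theta_0+|\beta|^2)$ then tend to $1$ uniformly in $\beta$. The law of large numbers gives, in probability and for $a=1,2$,

$$\begin{gathered}\kappa S_v(r_a)\to\Lambda_2,\qquad\kappa\tilde S_u(r_a)\to\Lambda_2,\qquad\sqrt\kappa\,T_{u,v}(r_a)\to0,\qquad\kappa K_{u,v}(r_a)\to\theta_0\Lambda_2^2,\\ \kappa^{q-1}\sum_j|u_jv_j|^q\to\mu_q^2\Lambda_q,\qquad rS\to\theta_0\Lambda_2,\qquad\sqrt\kappa\,T\to-y\Lambda_2,\qquad W_1\to\Lambda_2.\end{gathered} \tag{23}$$

**Step 3: the limiting weight.** Three factors of $W$ keep fluctuating. Put $\ell_{a,j}=(\theta_a+|\beta_j|^2)^{-1}$. Then

$$\sqrt\kappa\,u^*v=\frac1{\sqrt\kappa}\sum_j\bar h_jg_j\sqrt{\ell_{1,j}\ell_{2,j}},\qquad u^*Bv=\frac1{\sqrt\kappa}\sum_j\bar h_jg_j\beta_j\sqrt{\ell_{1,j}\ell_{2,j}}.$$

Subtracting the two normalization conditions also gives

$$\sqrt\kappa\,(\theta_1-\theta_2)\cdot\frac1\kappa\sum_j|h_j|^2\ell_{1,j}\ell_{2,j}=\frac1{\sqrt\kappa}\sum_j\big(|g_j|^2-|h_j|^2\big)\ell_{1,j}.$$

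In the three sums on the right, $\theta_1$ and $\theta_2$ may be replaced by $\theta_0$. To see this, regard them as free parameters in a small square around $(\theta_0,\theta_0)$. By Eq. (21), each derivative of each sum is bounded in $L^2$, uniformly on the square and in $N$. The Sobolev inequality then bounds the supremum of the gradient in $L^2$. Since $\theta_a\to\theta_0$, the replacement error tends to zero in probability.

The central limit theorem and Eq. (22) now give the joint convergence

$$\frac{(r_1-r_2)^2}{2\kappa}\Rightarrow\frac{\chi^2}{\Lambda_2},\qquad\sqrt\kappa\,u^*v\Rightarrow X_1,\qquad u^*Bv\Rightarrow X_2-yX_1.$$

Here $\chi,X_1,X_2$ are independent, and $\chi$ is a standard real Gaussian. The variables $X_1,X_2$ are circular complex Gaussians with variances $\Lambda_2$ and $1-\Lambda_2$. Combining this with Eq. (23),

$$W\Rightarrow W_\infty=\theta_0^2\Lambda_2\,\chi^2\,|X_1|^2\,e^{|X_2-yX_1|^2}.$$

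Integration over $\chi$ and $X_2$ yields $\mathbb E[W_\infty|X_1]=\theta_0^2|X_1|^2\exp(|y|^2|X_1|^2/\Lambda_2)$. Substituting $|X_1|^2=\Lambda_2s/\theta_0$, we find

$$\mathbb E\big[W_\infty\,\phi(|X_1|^{-2})\big]=\Lambda_2\int_0^\infty se^{-s}\,\phi\Big(\frac{\theta_0}{\Lambda_2s}\Big)\,ds. \tag{24}$$

Let $0\le F\le1$ be a continuous function of $O_n/\kappa$, of $\kappa^{q-1}I_q$ and, in the fractal phase, of $\mathrm{Re}\,Z_n$. Restrict the integral (11) to the region of Step 2. Apply Fatou's lemma, first for convergence in distribution and then for the integral over $\mathsf P$. By Eqs. (20), (23) and (24), $\liminf\mathbb EF$ is at least the expectation of $F$ under the law claimed in (a). That law has total mass one, so the same bound for $1-F$ gives the reverse inequality. This proves (a).

**Step 4: the mean in the extended phases.** Suppose that $0\le X\le W_1$, and that for fixed parameters $X$ tends in probability to a number $X_\infty(y)$. Apply Fatou's lemma to $X$ and to $W_1-X$, and use Eq. (18). This gives $\langle\!\langle X\rangle\!\rangle\to\Lambda_2^{-1}\int X_\infty\,d\mathsf P$. In particular,

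$$\langle\!\langle rS\rangle\!\rangle\to J_0,\qquad\langle\!\langle rS(1-W_1)\rangle\!\rangle\to J_0(1-\Lambda_2),\qquad J_0:=\mathbb E(1-|Y|^2). \tag{25}$$

The constant $J_0$ is $1/2$ for the disc and $2/3$ for the interval.

By Eq. (19), it remains to bound $\langle\!\langle p_{\max}\rangle\!\rangle$. Let $\mathcal R$ be the smallest axis-parallel rectangle containing all the $\zeta_j$. Let $d(z)$ be the distance to $\mathcal R$, and put $d_0=\sigma\max_j|g_j|$. By Eq. (17),

$$1/N\le p_{\max}\le\min(1,d_0^2/d^2),$$

so only the region $d\le d_0\sqrt N$ contributes. The curve $d=s$ has length $\mathrm{per}(\mathcal R)+2\pi s$. Hence

$$\int p_{\max}\,d^2z\le\mathrm{area}(\mathcal R)+2d_0\,\mathrm{per}(\mathcal R)+\pi d_0^2(1+\ln N).$$

The standard bounds on Gaussian maxima now give, for $\gamma<\gamma_*$,

$$\langle\!\langle p_{\max}\rangle\!\rangle\le C\ln^2\!N\,\big(N^{\gamma-1-c}+N^{\gamma/2-1}+N^{-1}\big)\to0. \tag{26}$$

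This proves (c) in the two extended phases.

**Step 5: the localized phase.** For $\gamma>\gamma_*$, the quantity $\varepsilon_N=N\min(\sigma,N^c\sigma^2)$ decays as a power of $N$. Put $k(z)=\min(1,\sigma^2/|z|^2)$ and $\bar k(z)=\mathbb Ek(z-\zeta_1)$. We have $1-p_{\max}\le\sum_{j\ne l}p_jp_l$. Equation (17), independence and Jensen's inequality therefore give

$$\langle\!\langle1-p_{\max}\rangle\!\rangle\le\frac N{\pi\sigma^2}\int\bar k^2\,d^2z.$$

Split $k=k_1+k_2$ into its parts on $|z|\le1$ and $|z|>1$. Then

$$\int\bar k_2^2\le\int k_2^2=\pi\sigma^4,\qquad\int\bar k_1\le C\sigma^2\ln N,\qquad\sup\bar k_1\le C\min(\sigma,N^c\sigma^2\ln N).$$

The two bounds on the supremum use, respectively, the bounded density of $\epsilon_1$ and the bound $N^c$ on the density of $\zeta_1$. Thus

$$\langle\!\langle1-p_{\max}\rangle\!\rangle\le C\varepsilon_N\ln^2N\to0. \tag{27}$$

Since $W_1\le1$, the right eigenvector concentrates on one site.

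We claim that, with probability tending to one, this is the site whose potential is nearest to $Z_n$. Suppose that $p_j>1/2$ and $|z-\zeta_l|\le|z-\zeta_j|$ for some $l\ne j$. By Eq. (17), $z$ lies in a disc of area $2\pi\sigma^2|g_j|^2$ around $\zeta_j$, and $|\zeta_l-\zeta_j|\le3\sigma|g_j|$. Moreover,

$$\mathbb P(|\zeta_l-\zeta_j|\le s)\le C\min(s,N^cs^2).$$

Summing over $j$ and $l$ shows that this event has probability at most $C\varepsilon_N$, which proves the claim.

Given the potential, $H^T$ has the same law as $H$. The left eigenvector therefore concentrates on the same site $j$. By Cauchy–Schwarz, $\sum_{l\ne j}|u_n(l)v_n(l)|\to0$, and (b) follows.

Finally, (b) and Fatou's lemma give $\liminf\mathbb E\,\mathrm{IPR}_2\ge1$. For the upper bound, note that the set $\{z:p_j>1-\delta\}$ has area at most $\pi\sigma^2|g_j|^2/(1-\delta)$. As $J\le1$,

$$\mathbb E\,\mathrm{IPR}_2\le\frac1{1-\delta}+\frac1\delta\langle\!\langle1-p_{\max}\rangle\!\rangle.$$

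Letting $N\to\infty$ and then $\delta\to0$ completes (c). ∎

#### 4. Correlated hopping

For Hermitian hopping, $\mathrm{IPR}_2$ vanishes in the extended phases. The constants above must therefore depend on the correlation $\tau$ between opposite hopping amplitudes.

**Theorem 3.** *For a real potential ($c=\infty$) and $|\tau|<1$,*

$$\lim_{N\to\infty}\mathbb E\,\mathrm{IPR}_2=\begin{cases}\frac12(1-|\tau|^2),&\gamma<1,\\[2pt]\frac23(1-\mathrm{Re}\,\tau),&1<\gamma<2.\end{cases} \tag{28}$$

*Proof.* Write $H/\sigma=A+M$, with $A$ Hermitian. On $\mathbb Cv\oplus v^\perp$, let

$$A=\begin{pmatrix}A_0&f^*\\f&A'\end{pmatrix},$$

and let $m_0$ and $M'$ be the diagonal blocks of $M$. In Eq. (5), the lower-left block of $M$ equals $-f$, at which its density is $\pi^{1-N}e^{-\|f\|^2}$. Conditionally on this value, Eq. (2) gives

$$\alpha^*=(1-\tau)f^*+\sqrt{1-|\tau|^2}\,\tilde g^*,\qquad H'=A'+M'-A_0-m_0.$$

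Here $\tilde g$ is a standard complex Gaussian vector, and $\tilde g,m_0,M'$ are independent. The integral over the eigenvalue has become the average over $m_0$.

The left eigenvector is $\langle L|=(1,-\alpha^*H'^{-1})$, so

$$\det H'\,\langle L|j\rangle=\det\begin{pmatrix}\bar v_j&\alpha^*\\P_ve_j&H'\end{pmatrix}=:\mathcal P=\mathcal P_0+(1-\tau)\mathcal P_1+\sqrt{1-|\tau|^2}\,\mathcal P_2.$$

The determinants $\mathcal P_0,\mathcal P_1,\mathcal P_2$ have first rows $(\bar v_j,0)$, $(0,f^*)$ and $(0,\tilde g^*)$.

We next remove $\tau$ from the law of $(m_0,M')$, using the mechanism behind the second-moment identity of Hall and Ho [20]. Let $\partial_{kl}$ be the holomorphic derivative in $M'_{kl}$, and put $\Box=\partial_{m_0}^2+\sum_{k,l}\partial_{kl}\partial_{lk}$. By Wick's theorem, averaging a polynomial at parameter $\tau$ is the same as applying $\exp[(\tau\Box+\bar\tau\bar\Box)/2]$ and then averaging at parameter $0$.

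On $\mathcal P$ we have $\partial_{m_0}=-\sum_k\partial_{kk}$. Hence

$$\Box\mathcal P=\sum_{k,l}(\partial_{kk}\partial_{ll}+\partial_{kl}\partial_{lk})\mathcal P=0,$$

because a determinant is multilinear and alternating in its columns. Since $\Box$ does not act on $\bar{\mathcal P}$, we may average $|\mathcal P|^2$ with $(m_0,M')$ taken at $\tau=0$.

With that law, define the $\tau$-independent $L^2$ norm

$$\|\mathcal P\|_*^2=\frac{\pi^{1-N}}N\,\mathbb E\int dv\,e^{-\|f\|^2}\sum_j|v_j|^2|\mathcal P|^2.$$

The term $\mathcal P_2$ is odd in $\tilde g$, so it is orthogonal to the other two. At every $N$, therefore,

$$\mathbb E\,\mathrm{IPR}_2=\|\mathcal P_0+(1-\tau)\mathcal P_1\|_*^2+(1-|\tau|^2)\|\mathcal P_2\|_*^2. \tag{29}$$

We evaluate the three norms. First, $\|\mathcal P_0\|_*^2=\langle\!\langle W_1\sum_jp_j^2\rangle\!\rangle\to0$ by Eq. (26).

Second, $|\mathcal P_1|$ equals $\|f\|\,\|P_ve_j\|$ times the modulus of the determinant of $H'$ compressed to a map $\{v,f\}^\perp\to\{e_j,v\}^\perp$. Because $A$ is Hermitian, $f=P_vB^*v$. Equations (6), (8) and (14), with $\mathcal U=(e_j,v)$ and $\mathcal V=(v,B^*v)$, give

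$$\|\mathcal P_1\|_*^2=\Big\langle\!\!\Big\langle\frac1S\sum_jp_jK_j\Big\rangle\!\!\Big\rangle,\qquad K_j=K_{\mathcal U,\mathcal V}(r).$$

In the determinant $K_j$, replace the last column by $\eta$ times the second column minus the last. Then add $\eta$ times the second row to the last row. With $s_j=(r+a_j)^{-1}$, the result is

$$K_j=-\det\begin{pmatrix}\eta s_j&\eta s_jv_j&-b_js_jv_j&v_j\\\eta s_j\bar v_j&\eta S&-T&1\\\bar b_js_j\bar v_j&\bar T&\eta S&0\\\bar v_j&1&0&\eta\end{pmatrix}.$$

Put $K=rS^2+|T|^2=SW_1$. The central $2\times2$ block is $\sqrt K$ times a unitary matrix. The two-component vectors adjacent to it in the first row and first column have squared norm $p_js_j$. Taking the Schur complement of this block gives

$$K_j=(\eta s_j+\delta_1)\,\eta(S-K)+K\delta_2,\qquad|\delta_1|\le\frac{p_js_j}{\sqrt K},\qquad|\delta_2|\le2p_j\Big(1+\frac{s_j}K\Big).$$

Since $0\le\eta(S-K)\le\eta S\le\sqrt K$, we obtain $|K_j-rs_j(S-K)|\le p_j(3s_j+2K)$. Using $\sum_jp_js_j=S$,

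$$\Big|\frac1S\sum_jp_jK_j-rS(1-W_1)\Big|\le5p_{\max}.$$

Equations (25) and (26) now give $\|\mathcal P_1\|_*^2\to J_0(1-\Lambda_2)$.

Third, Eq. (29) at $\tau=0$ and Theorem 2(c) give $\|\mathcal P_2\|_*^2\to J_0\Lambda_2$. The limit of Eq. (29) is thus

$$J_0\big[(1-\Lambda_2)|1-\tau|^2+\Lambda_2(1-|\tau|^2)\big].$$

Inserting $(J_0,\Lambda_2)=(\frac12,1)$ and $(\frac23,\frac12)$ gives Eq. (28). ∎

#### 5. Qualitative understanding of the results

In an extended phase, the two eigenvectors share an envelope of about $\kappa$ sites but have nearly independent phases. Their scalar product is of order $\kappa^{-1/2}$. Biorthonormalization then raises each product of components from $\kappa^{-1}$ to $\kappa^{-1/2}$, and the squares add up to a number of order one.

The constants reflect the geometry of the potential on the scale $\Gamma$. In the ergodic phase the $\zeta_j$ look like a single point, and the eigenvalues fill a disc around it. In the fractal phase they look like a line, and the eigenvalues fill a strip. The variable $Y$ is the position of the eigenvalue across the disc or the strip.

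The special role of $q=2$ has a more general origin: $|\partial Z_n/\partial\zeta_j|^2$ is the Jacobian of a holomorphic map of the plane. This yields a two-dimensional form of Wegner's spectral averaging [21]. It is related to the area bounds on condition numbers in Ref. [22].

**Proposition 4.** *Let $H=H_0+\mathrm{diag}(\zeta_j)$, where $H_0$ is fixed and the $\zeta_j$ are i.i.d. with a density $\varphi$ on $\mathbb C$. Define the self-energy $\Sigma_j$ by $[(z-H)^{-1}]_{jj}=(z-\zeta_j-\Sigma_j(z))^{-1}$. For every disc $\mathcal D$,*

$$\frac1N\,\mathbb E\sum_{n:\,Z_n\in\mathcal D}\mathrm{IPR}_2(n)=\frac1N\sum_j\int_{\mathcal D}\mathbb E\,\varphi\big(z-\Sigma_j(z)\big)\,d^2z. \tag{30}$$

*Suppose in addition that $\varphi$ is a complex Gaussian density, that $H_0=H_0^T$, and that $\max_j\sum_k|(H_0)_{jk}|\le t$. Then the quantity (30) lies between two positive constants depending only on $\mathcal D$, $\varphi$ and $t$.*

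*Proof.* The rational function $\psi(z)=z-\Sigma_j(z)$ does not depend on $\zeta_j$. The nonzero residues $\langle j|R_n\rangle\langle L_n|j\rangle$ are the values of $1/\psi'$ at the solutions of $\psi(z)=\zeta_j$. Average their squared moduli over $\zeta_j$ and substitute $\zeta_j=\psi(z)$. The Jacobian $|\psi'|^2$ cancels them, which gives Eq. (30). The upper bound is $\mathrm{area}(\mathcal D)\sup\varphi$.

For the lower bound we adapt the a priori estimate of Aizenman and Molchanov [23]. Let $\mathcal G$ be the resolvent with site $j$ removed, so that

$$\Sigma_j=(H_0)_{jj}+\sum_{k,l\neq j}(H_0)_{jk}\,\mathcal G_{kl}\,(H_0)_{lj}.$$

Put $C_1=\sup_a\mathbb E|\zeta_1-a|^{-1}$, which is finite. Averaging over $\zeta_k$ gives $\mathbb E|\mathcal G_{kk}|\le C_1$.

For $k\ne l$, the $2\times2$ block of $\mathcal G$ on these sites is the inverse of a symmetric matrix with diagonal entries $x_1,x_2$ and off-diagonal entry $b$. Here $x_1+\zeta_k$ does not depend on $\zeta_k$. There are two cases.

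- If $|b|\le2\max(|x_1|,|x_2|)$, then $|\mathcal G_{kl}|\le2\max(|\mathcal G_{kk}|,|\mathcal G_{ll}|)$.
- Otherwise $|\mathcal G_{kl}|\le4/(3|b|)\le1/|x_1|$.

Thus $\mathbb E|\mathcal G_{kl}|\le5C_1$, and $\mathbb E|\Sigma_j(z)|\le t+5C_1t^2=:C_2$. With probability at least $1/2$ we have $|\Sigma_j(z)|\le2C_2$. Since $\varphi$ is bounded below on bounded sets, the lower bound follows. ∎

The proposition covers the nearest-neighbor Anderson model with complex Gaussian on-site disorder, in any dimension and at any fixed nonzero disorder strength. In that model the mean biorthogonal $\mathrm{IPR}_2$ does not decay with the volume in any fixed spectral window, whether or not the states there are extended.

### B. Checks at Finite Size

We compare the exact formulas with three known cases.

For $N=1$, put $a=|A-z|^2$. Both $r_1$ and $r_2$ exist with probability $e^{-2a}$, and they are then independent unit exponentials. The weight is $W=\frac12(r_1-r_2)^2e^{a}$. Equation (11) returns the Gaussian density $e^{-a}/\pi$.

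For $A=0$ and $z\to0$, the vectors $u,v$ are independent and uniform, and $W=\frac12(\|g\|^2-\|h\|^2)^2|u^*v|^2$. Equation (11) gives the eigenvalue density $1/\pi$ and the law $\mathrm{Beta}(2,N-1)$ for $1/O_n$. This agrees with Ref. [11].

For $A=0$, Eq. (19) gives $\mathbb E\,\mathrm{IPR}_2=\frac12+\frac1{N+1}$. Unitary invariance gives $(1+\mathbb EO_n)/(N+1)$ for the same quantity. The two agree, since $\mathbb EO_n=(N+1)/2$ in the Ginibre ensemble.

## IV. Conclusions

We have obtained the exact joint law of an eigenvalue and its two eigenvectors for a complex Ginibre matrix with an arbitrary additive deformation. Applied to the Gaussian non-Hermitian RP ensemble off its phase boundaries, it confirms the phase diagram of Ref. [8] for separately normalized eigenvectors. It also shows that the fractal dimension is the growth exponent of the self-overlap, which is a basis-independent quantity.

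Under biorthonormalization, $\mathrm{IPR}_2$ stays of order one, and its limit law distinguishes the three phases. For a real potential, its mean in the extended phases also measures the non-Hermiticity of the hopping. We have not treated the boundaries $\gamma=1$ and $\gamma=\gamma_*$, the full distribution for $\tau\ne0$, or non-Gaussian hopping.
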